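# Optimal Sampling Gaps for Adaptive Submodular Maximization under Informative Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive selection is often carried out on a sample of the data. If each item is sampled with probability at least $r$ and the utility is policywise submodular, the best policy on the sample is known to retain an $r$ fraction of the optimum. This guarantee allows any correlation among the sampled items, but it requires the sample to be independent of their hidden states. We determine the loss when that requirement is dropped. For monotone submodular functions of independent items and every $r\in(0,1)$, the sampling gap becomes exactly $2/r$ over independence systems and exactly $e/((e-1)r)$ over matroids. Thus, removing an arbitrarily small fraction of the items can cost half of the optimum. If items are included independently given the realization, which may contain a latent parameter, the gap is exactly $1+1/r$, even when all inclusion probabilities are arbitrarily close to $r$. For general policywise submodular functions the gap is infinite. For adaptive viral marketing it equals the adaptivity gap divided by $r$, whereas for pool-based active learning it tends to $1$ as $r\to1$.

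## 1. Introduction

In adaptive submodular maximization (Golovin and Krause 2011), a policy selects items one at a time and learns the state of an item only by selecting it. Frequently only a random subset $T$ of the items is available. Tang and Yuan (2021) define the *sampling gap* as the worst ratio between the optimum on the full set and the expected optimum on $T$. They prove that it is $1/r$ for policywise submodular functions if every item belongs to $T$ with probability at least $r$.

In their model, $T$ is drawn independently of the states. This is appropriate when the decision maker draws the sample. In other cases the sample consists of the sensors that respond or the customers who can be contacted, and availability may share causes with the states. Statisticians call such sampling *informative*. It is still natural to assume that, under every realization, each item is available with probability at least $r$. A fixed set then keeps an $r$ fraction of its value under any monotone submodular utility. For adaptive policies we are led to ask:

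*What is the sampling gap if each item is sampled with probability at least $r$ under every realization, but the sample may depend on the realization?*

We allow the policy to know the sampling mechanism, to see the whole sample in advance, and to use unlimited computation.

**Overview of Results.** Our main theorem answers the question for monotone submodular functions of independent items, for every $r\in(0,1)$.

| Sampling | Constraints | Gap |
|---|---|---|
| Independent of the realization (Tang and Yuan 2021) | independence systems | $1/r$ |
| Independent coins, each biased by its own item's state | independence systems | $1/r$ |
| Independent coins, biased by the whole realization | independence systems | $1+1/r$ |
| Arbitrary | independence systems | $2/r$ |
| Arbitrary | matroids, or cardinality | $e/((e-1)r)$ |

The last three gaps do not tend to $1$ as $r\to1$. Each of their upper bounds is attained by fixing a set in advance and selecting its sampled members. In the worst case, then, informative sampling removes the entire benefit of adaptivity.

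The reason is that an adaptive policy can fit its choices to the states of sampled items, but not to those of missing items. A fixed set rarely shows this asymmetry. A sampling mechanism can therefore penalize the asymmetry while barely affecting any fixed item.

We also show that policywise submodularity alone gives no finite bound, and that its two other standard applications behave differently from each other. The gap of viral marketing is exactly its adaptivity gap divided by $r$, and hence at least $2.618/r$. The gap of pool-based active learning is at most $3/(2r)$, and at most $2/(3r-1)$ for $r>1/3$.

## 2. Related Works

The closest work is Tang and Yuan (2021), which extends a bound of Fujii and Kashima (2016) for policy-adaptive submodular functions. Both concern samples that are independent of the states. Sampling that depends on unobserved outcomes is classical in statistical estimation (Rubin 1976, Pfeffermann 1993). We are not aware of an earlier study of its sampling gap.

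Our upper bounds build on adaptivity gaps for independent items. Asadpour and Nazerzadeh (2016) obtain $e/(e-1)$ for matroids. Bradac et al. (2019) obtain $2$ for prefix-closed constraints by sharpening the random-path analysis of Gupta et al. (2017), and Lemma 2 below is their argument with a sampling rate inserted. The lower bounds in these works limit only non-adaptive solutions. Our main contribution is a set of lower bounds that hold against all adaptive policies on the sample.

Tree-shaped instances are customary in that literature. Our use of missing items to detect adaptivity borrows the idea of a holdout set from adaptive data analysis (Dwork et al. 2015). The hidden signs of Section 4.3 are inspired by fingerprinting arguments (Bun et al. 2014).

## 3. Preliminaries

We write $[N]=\{1,\dots,N\}$ and $g(A\mid C)=g(A\cup C)-g(C)$. Proofs omitted from the main text are in the Appendix.

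### 3.1. Items, States and Policies

An *instance* $J$ has a finite item set $V$, a finite state set $O$, a random realization $\Phi:V\to O$ with a known prior, and a utility $f(S,\phi)$ with $f(\emptyset,\phi)=0$. It also has an *independence system* $\mathcal I$, that is, a nonempty downward-closed family of subsets of $V$.

A *policy* selects items sequentially, observes their states, and keeps the selected set in $\mathcal I$. By convention it stops after a history of probability zero. Let $\mathrm{OPT}(J)$ be the largest expected utility of a policy, which we assume is positive. Let $\mathrm{NA}(J)=\max_{S\in\mathcal I}\mathbb E[f(S,\Phi)]$. The *adaptivity gap* of a class of instances is the supremum of $\mathrm{OPT}(J)/\mathrm{NA}(J)$.

Consider partial realizations $\psi\subseteq\psi'$ with $\mathrm{dom}(\psi')\in\mathcal I$, a set $R$ disjoint from $\mathrm{dom}(\psi')$, and the policies that select a set $A\subseteq R$ with $A\cup\mathrm{dom}(\psi')\in\mathcal I$. The utility is *policywise submodular* if the best conditional expected gain of these policies is always at least as large on top of $\psi$ as on top of $\psi'$.

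### 3.2. Independent Items

A *pair* is an element of $V\times O$. Write $\phi[S]=\{(v,\phi(v)):v\in S\}$.

**Definition 1 (Independent Items).** An instance has *independent items* if the states and a finite-valued *latent parameter* $W$ are mutually independent, and the utility of $S$ is $g_W(\Phi[S])$. Here each $g_w$ is a monotone submodular function on sets of pairs, with $g_w(\emptyset)=0$.

The parameter $W$ is part of the realization but is never observed. Formally, it is the state of an extra item that lies in no member of $\mathcal I$. A constant $W$ gives the model of Bradac et al. (2019). All conditional expected gains are those of $\bar g=\mathbb E[g_W]$, so these instances are policywise submodular (Tang and Yuan 2021, Proposition 2).

### 3.3. Informative Sampling Gap

**Definition 2 (Design).** A *design* $\mathcal D$ is a conditional distribution of $T\subseteq V$ given the realization. It has *rate at least $r$* if, given any realization, each item lies in $T$ with probability at least $r$. It is *exact* if all these probabilities equal $r$. It is *Poisson* if the events $\{v\in T\}$ are independent given the realization.

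Let $\mathrm{OPT}(J,\mathcal D)$ be the largest expected utility of a policy that knows $J$ and $\mathcal D$, observes $T$, and selects only from $T$. Both optima are attained by deterministic policies.

**Definition 3 (Informative Sampling Gap).** The *informative sampling gap* of a class at rate $r$ is the supremum of $\mathrm{OPT}(J)/\mathrm{OPT}(J,\mathcal D)$ over its instances and over designs of rate at least $r$.

To *thin* a design by a factor $s$, keep $T$ with probability $s$, using an independent coin, and otherwise replace it by $\emptyset$. This multiplies both the inclusion probabilities and $\mathrm{OPT}(J,\mathcal D)$ by $s$.

The next proposition explains why we need more than policywise submodularity.

**Proposition 1.** *For every $r\in(0,1)$, the informative sampling gap of policywise submodular functions is infinite. This holds with independent states, no constraint, exact designs, and utilities that are monotone under every realization and depend only on the observed states.*

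## 4. Informative Sampling Gaps for Independent Items

**Theorem 1.** *Let $r\in(0,1)$ and consider instances with independent items.*

*(a) The informative sampling gap is exactly $2/r$ over independence systems. It is exactly $e/((e-1)r)$ over matroids, and also over cardinality constraints. The lower bounds hold for exact designs and weighted coverage functions with no latent parameter.*

*(b) For Poisson designs, the gap over independence systems is exactly $1+1/r$. This remains true if all inclusion probabilities must lie in $[r,r+\varepsilon]$, for any fixed $\varepsilon>0$.*

*(c) For Poisson designs in which the inclusion probability of each item depends only on its own state, the gap is exactly $1/r$.*

Section 4.1 proves the upper bounds and part (c). Sections 4.2 and 4.3 prove the lower bounds in (a) and (b).

### 4.1. Upper Bounds

We use three lemmas, all variants of known facts.

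**Lemma 1.** *Let $h$ be monotone submodular with $h(\emptyset)=0$. If a random set $T$ contains each element with probability at least $r$, then $\mathbb E[h(S\cap T)]\ge r\,h(S)$ for every $S$. Consequently, if the utility is monotone submodular under every realization, then $\mathrm{OPT}(J,\mathcal D)\ge r\,\mathrm{NA}(J)$ for every design of rate at least $r$.*

**Lemma 2.** *Let $J$ have independent items. Let $T_0$ contain each item with probability $r\in(0,1]$, independently of the other items and of the realization. Then some $S\in\mathcal I$ satisfies $\mathbb E[\bar g(\Phi[S\cap T_0])]\ge\frac r{1+r}\mathrm{OPT}(J)$.*

**Lemma 3.** *If $J$ has independent items and $\mathcal I$ is a matroid, then $\mathrm{NA}(J)\ge(1-1/e)\mathrm{OPT}(J)$.*

*Proof of the upper bounds in (a) and (b):* Lemma 2 at rate $1$ gives $\mathrm{NA}(J)\ge\mathrm{OPT}(J)/2$. Together with Lemmas 1 and 3, this proves the bounds in (a).

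For a Poisson design, form $T_0\subseteq T$ by retaining each $v\in T$ independently, with probability $r$ divided by the conditional inclusion probability of $v$. Then $T_0$ is as in Lemma 2. Take $S$ from that lemma and select $S\cap T$, which requires no knowledge of $T_0$. Monotonicity gives the bound in (b). $\square$

*Proof of (c):* Define $T_0$ in the same way. The policy can now toss the retention coin of $v$ itself, once it has selected $v$ and seen its state. Let $\Phi'$ be a private independent copy of $\Phi$. Let $\hat\Phi$ agree with $\Phi$ on $T_0$ and with $\Phi'$ elsewhere. Then $\hat\Phi$, $T_0$ and $W$ are independent, and $\hat\Phi$ has the law of $\Phi$.

Simulate an optimal policy on $\hat\Phi$, selecting each requested item that lies in $T$. If $S$ is the requested set, the utility is at least $g_W(\hat\Phi[S\cap T_0])$. Applying Lemma 1 conditionally on $(\hat\Phi,W)$ shows that its expectation is at least $r\,\mathrm{OPT}(J)$. A single deterministic item shows that this is tight. $\square$

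### 4.2. Lower Bounds of $2/r$ and $e/((e-1)r)$

This subsection and the next use the following type of coverage function. Each item $v$ has a *label* $\Lambda(v)$, which is a set of pairs of other items. Each pair $a$ has a number $\lambda(a)\in[0,1)$. Mark every pair $a$ independently with probability $\lambda(a)$, and let $\mu$ be the law of the marks. Define

$$C(v,o)=\{(v,o)\text{ is marked and no pair of }\Lambda(v)\text{ is marked}\},\qquad g(A)=\mu\Big(\bigcup_{a\in A}C(a)\Big).\tag{1}$$

Then $g$ is a weighted coverage function with values in $[0,1]$. The marks only serve to define $g$ and are not part of the realization.

**The instance.** Fix an integer $Q\ge2$ and put $q=1/Q$. Fix $K$ such that $\sigma:=(1-q)^K\le q$. For a large integer $d$, set

$$m=d^3,\quad \Delta=d^2,\quad k=Qm,\quad N=Qdk^2,\quad \kappa=(1-1/\Delta)^{-K}.$$

The items are the words over $[N]$ of length less than $k$, including the empty word. Their states are independent and uniform on $[N]$. Split $[N]$ into $Q$ classes of equal size. States in class $1$, and pairs with such states, are called *active*.

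Let $\Lambda(v)=\{(u,o):uo\text{ is a prefix of }v\}$. Thus $v$ records a guess for the state of each of its proper prefixes. Let $j(v)$ be the number of active pairs in $\Lambda(v)$. Set

$$\lambda(v,o)=\begin{cases}1/(m-j(v))&\text{if $o$ is active and }j(v)\le m-\Delta,\\0&\text{otherwise.}\end{cases}$$

The utility is $g(\Phi[S])$. We always have $\lambda\le1/\Delta$. Whenever $\lambda(v,o)>0$,

$$\mu(C(v,o))=\frac1{m-j(v)}\prod_{i=0}^{j(v)-1}\Big(1-\frac1{m-i}\Big)=\frac1m.\tag{2}$$

We consider two constraints. The *cardinality constraint* is $|S|\le k$. The *chain constraint* requires that $S$ be totally ordered by the prefix relation and that $j(v)\ge q|v|-\Delta$ for all $v\in S$, where $|v|$ is the length of $v$.

**Lemma 4.** *Under either constraint, $\mathrm{OPT}(J)\ge(1-1/d)^2$.*

*Proof:* Start at the empty word and, after selecting $v$, move to $v\Phi(v)$. Stop after $k$ selections, or earlier if the chain constraint would fail. Along the full walk, the states are active independently with probability $q$. By Kolmogorov's inequality, with probability at least $1-kq/\Delta^2=1-1/d$, the first $t$ states include at least $qt-\Delta$ active ones for every $t\le k$.

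In that case the policy finishes the walk and collects at least $m-\Delta$ pairs with positive $\lambda$. Their events $C(a)$ are disjoint, because each pair belongs to the labels of all later items. By (2), the utility is at least $1-1/d$. $\square$

**The design.** A *hit* of $v$ is a proper prefix $u$ with $(u,\Phi(u))\in\Lambda(v)$. Call $v$ *ordinary* if it has fewer than $K$ hits. Order the hits by length. The $i$-th hit of an item has exactly $i-1$ hits, so the first $K$ hits are ordinary.

Process the items by increasing length. Each item $v$ receives a class $c(v)$, and $v\in T$ if and only if $\Phi(v)$ is not in class $c(v)$. The class is chosen with fresh randomness as follows.

1. If $v$ is ordinary, $c(v)$ is uniform.
2. If $v$ is not ordinary and its first $K$ hits all lie in $T$, then $v$ is *flagged* and $c(v)=1$.
3. Otherwise, $c(v)$ is $1$ with probability $(q-\sigma)/(1-\sigma)$, and is each other class with probability $q/(1-\sigma)$.

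**Lemma 5.** *The design is exact with rate $1-q$. Moreover, $(T,\Phi)$ can be generated as follows. Draw $T$ by including items independently with probability $1-q$. Independently, draw for every $v$ a uniform state $X_v$ and a uniform inactive state $Y_v$. Then, by increasing length, set $\Phi(v)=X_v$ if $v$ is ordinary, set $\Phi(v)=Y_v$ if $v$ is flagged and sampled, and use further independent randomness in the remaining cases.*

*Proof:* Given $\Phi$, ordinary items are sampled independently with probability $1-q$. Any other item is therefore flagged with probability $\sigma$, and rules 2 and 3 make its class uniform. This proves exactness.

Next, condition only on the states and inclusion indicators of the items processed before $v$. Then $\Phi(v)$ is uniform and independent of $c(v)$, so $v\in T$ with probability $1-q$. If $v$ is ordinary, this event is independent of $\Phi(v)$. If $v$ is flagged, it is the event that $\Phi(v)$ is inactive. Since the conditional law of each inclusion indicator does not depend on the past, all indicators can be drawn first. $\square$

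**Lemma 6.** *Under the cardinality constraint, $\mathrm{OPT}(J,\mathcal D)\le1-e^{-\kappa}+1/d$. Under the chain constraint, $\mathrm{OPT}(J,\mathcal D)\le\kappa\frac{m+2\Delta+1}{2m}+\frac2d$.*

*Proof:* Fix a deterministic policy and use the representation in Lemma 5.

*An ideal run.* Show $T$ to the policy. When it selects $v$, let $P(v)$ be the set of previously selected $u$ with $(u,X_u)\in\Lambda(v)$. Answer $X_v$ if $|P(v)|<K$, and answer $Y_v$ otherwise.

Call the selection *lucky* if $(u,X_u)\in\Lambda(v)$ for some $u$ that has not yet been selected. The ideal run never inspects $X_u$ before selecting $u$. It makes at most $k$ selections, each with fewer than $k$ proper prefixes. Hence some selection is lucky with probability at most $k^2/N\le1/d$.

Suppose that none is lucky, and consider a selected item $v$. Then $P(v)$ consists of all $u$ with $(u,X_u)\in\Lambda(v)$. Scan the prefixes of $v$ by length. As long as fewer than $K$ hits precede a prefix $u$, it is ordinary and its state is $X_u$. There are two cases.

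- If $|P(v)|<K$, then $v$ is ordinary and $\Phi(v)=X_v$.
- Otherwise, the first $K$ hits of $v$ lie in $P(v)\subseteq T$. Then $v$ is flagged and sampled, so $\Phi(v)=Y_v$.

Thus the ideal run coincides with the real run. Let $A$ be the set of selected pairs $(v,\Phi(v))$ with positive $\lambda$. The utility is $g(A)$. Because $Y_v$ is inactive, every item occurring in $A$ is ordinary. Therefore

$$X_v\text{ is active and }|\Lambda(v)\cap A|\le K-1\quad\text{for all }(v,o)\in A.\tag{3}$$

*Cardinality constraint.* For $a=(v,o)\in A$, let $C'(a)\supseteq C(a)$ be the event that $a$ is marked and no pair of $\Lambda(v)\setminus A$ is marked. By (2) and (3),

$$\mu(C'(a))\le(1-1/\Delta)^{-(K-1)}/m.$$

Given the marks outside $A$, the events $C'(a)$ are independent, with conditional probabilities $p_a\le1/\Delta$. The inequality $1-p\ge e^{-p/(1-p)}$ and Jensen's inequality give

$$1-g(A)\ge\mathbb E_\mu\prod_{a\in A}(1-p_a)\ge\mathbb E_\mu\exp\Big(-\frac{\sum_ap_a}{1-1/\Delta}\Big)\ge e^{-\kappa|A|/m}.$$

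Let $Z$ count the selections of the ideal run for which $X_v$ is active. Then $\mathbb E[Z]\le qk=m$, and $|A|\le Z$ when no selection is lucky. By concavity, the expected utility is at most $\mathbb E[1-e^{-\kappa Z/m}]+1/d\le1-e^{-\kappa}+1/d$.

*Chain constraint.* The ideal run selects at most one item of each length $t$. Let $\xi_t$ indicate that $X_v$ is active for this item. If there is no such item, let $\xi_t$ be a fresh coin of bias $q$. Each $\xi_t$ has bias $q$ given everything revealed before it, so the $\xi_t$ are independent, whatever the order of selection. By Kolmogorov's inequality, with probability at least $1-1/d$ we have $\sum_{s<t}\xi_s\le qt+\Delta$ for all $t$. Assume this, and that no selection is lucky.

List $A$ by length as $a_0,a_1,\dots$, with items $v_0,v_1,\dots$. Put $m'=m+2\Delta$. By (3) and the chain constraint,

$$i\le q|v_i|+\Delta\le j(v_i)+2\Delta<m'.$$

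Hence $\lambda(a_i)\ge1/(m'-i)$, and so $\prod_{l<i}(1-\lambda(a_l))\le1-i/m'$.

Suppose that $C(a_i)$ occurs and that $C(a_l)$ fails for all $l<i$. Since $\Lambda(v_l)\subseteq\Lambda(v_i)$, every such $a_l$ is unmarked. By (2) and (3), this has measure at most

$$\frac1m\prod_{l<i,\ a_l\notin\Lambda(v_i)}(1-\lambda(a_l))\le\frac\kappa m\Big(1-\frac i{m'}\Big).$$

Summing over $0\le i<m'$ gives $g(A)\le\kappa(m'+1)/(2m)$. The two excluded events add at most $2/d$ to the expected utility. $\square$

*Proof of the lower bounds in (a):* Choose $Q$ with $1-q\ge r$, and thin the design by $r/(1-q)$. The result is exact with rate $r$. As $d\to\infty$ we have $\kappa\to1$. By Lemmas 4 and 6, the two gaps are at least $2(1-q)/r$ and $e(1-q)/((e-1)r)$. Now let $Q\to\infty$. $\square$

*Remark:* Before thinning, $T$ is distributed as an ordinary independent sample of rate $1-q$, and each single event $\{v\in T\}$ is independent of the entire realization. Even so, under the chain constraint no policy retains more than $1/2+o(1)$ of the optimum.

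### 4.3. Lower Bound of $1+1/r$

A Poisson design cannot remove flagged items at will. Instead, we let the sample carry a slight bias toward hidden signs on which the utility depends. A policy that follows its observations inherits this bias.

**The instance.** Fix $\delta>0$ with $r+2\delta<\min\{1,r+\varepsilon\}$, and put $\rho=r+\delta$. Fix $\gamma>0$, $\eta\in(0,\rho/2)$ and a positive integer $L$. Put $\theta=\delta\eta/4$ and take an integer $N\ge2L/(\eta^2(1-\rho))$.

Build a rooted tree with levels $1,\dots,L$. Each node on level $t$ owns a separate *block* of $M_t$ items, with independent uniform states in $[N]$. If $t<L$, a node with block $B$ has one child for every $y:B\to[N]$. The edge to that child carries the pairs $y[B]$.

The number $n_t$ of nodes on level $t$ depends only on $N$ and $M_1,\dots,M_{t-1}$. We can therefore choose $M_1,M_2,\dots$ in turn so that

$$2n_te^{-2\eta^2M_t}\le\eta/L\qquad\text{and}\qquad e^{-\theta^2M_t/2}\le\eta/L.\tag{4}$$

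A set is feasible if it is contained in the blocks along one root-to-leaf path. The label of an item consists of the pairs carried by the edges from the root to its node. Pairs of items on level $t$ have $\lambda=1-e^{-\gamma/M_t}$. Define $g$ by (1).

The latent parameter assigns an independent uniform sign $W(a)\in\{-1,1\}$ to each pair. An edge leaving level $t$ is *heavy* if the signs of its pairs sum to more than $\theta M_t$. An item is *spoiled* if there is a heavy edge above its node. Let $g_W(A)$ be the value of $g$ on those pairs of $A$ whose items are not spoiled. This is a coverage function for every value of $W$.

On the full set, select whole blocks and follow the edges that carry their true states. This path is independent of $W$. By Hoeffding's inequality and (4), it contains a heavy edge with probability at most $\eta$. Otherwise its utility is the measure of the event that some selected pair is marked. Hence

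$$\mathrm{OPT}(J)\ge(1-\eta)(1-e^{-\gamma L}).\tag{5}$$

**The design.** Given $(\Phi,W)$, include each item $v$ independently with probability $\rho+\delta W(v,\Phi(v))$. This probability is either $r$ or $r+2\delta$.

**Lemma 7.** $\displaystyle\mathrm{OPT}(J,\mathcal D)\le3\eta+\frac{\gamma(\rho+\eta)}{1-e^{-\gamma(1+\rho-2\eta)}}.$

*Proof:* After averaging over $W$, the set $T$ is an independent sample of rate $\rho$, and it is independent of $\Phi$. Given $(\Phi,T)$, the signs remain independent. By Bayes' rule, $W(v,\Phi(v))$ has mean $\delta/\rho$ if $v\in T$ and mean $-\delta/(1-\rho)$ if $v\notin T$. All other signs have mean zero.

Fix a deterministic policy. Choose, by a fixed rule, a root-to-leaf path containing its selections. This path is a function of $T$ and $\Phi[T]$. Let $B_1,\dots,B_L$ be its blocks, and let $E_1,\dots,E_{L-1}$ be the sets of pairs on its edges. Put $P_t=\Phi[B_t\cap T]$ and, for $t<L$,

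$$\alpha_t=|E_t\cap P_t|,\qquad\beta_t=|E_t\cap\Phi[B_t\setminus T]|.$$

Each of the following events has probability at most $\eta$.

1. *The sampled fraction of some block in the tree differs from $\rho$ by more than $\eta$.* This follows from Hoeffding's inequality and (4).
2. *Some $\beta_t$ exceeds $\eta(1-\rho)M_t/2$.* Given $T$ and $\Phi[T]$, the unsampled states are uniform, so $\mathbb E[\beta_t]\le M_t/N$. Apply Markov's inequality and the choice of $N$.
3. *For some $t$, we have $\alpha_t\ge\eta M_t$ and $\beta_t\le\eta(1-\rho)M_t/2$, but the $t$-th edge is not heavy.* Given $(\Phi,T)$ satisfying these two inequalities, the signs on $E_t$ have expected sum at least $\delta\eta M_t/2=2\theta M_t$. Apply Hoeffding's inequality and (4).

Assume that none occurs. Let $s$ be the first level with $\alpha_s\ge\eta M_s$, or $s=L$ if there is none. All items below level $s$ on the path are spoiled, so the utility is at most $g(P_1\cup\dots\cup P_s)$. For $l<s$ we have $|E_l\cup P_l|\ge(1+\rho-2\eta)M_l$.

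Suppose that $t\le s$ is the first level at which $C(a)$ occurs for some $a\in P_t$. Then $E_1,\dots,E_{t-1}$ are unmarked. By minimality of $t$, so are $P_1,\dots,P_{t-1}$, while some pair of $P_t$ is marked. Since $|P_t|\le(\rho+\eta)M_t$, this has measure at most

$$e^{-\gamma(1+\rho-2\eta)(t-1)}\,\gamma(\rho+\eta).$$

Summing over $t$ proves the lemma. $\square$

*Proof of the lower bound in (b):* Let $\eta,\gamma\to0$ and $\gamma L\to\infty$. By (5) and Lemma 7, the gap is at least $1+1/\rho$. Now let $\delta\to0$. $\square$

*Remark:* Lowering every inclusion probability in this design to $r$ would restore the guarantee $r\,\mathrm{OPT}(J)$. Adding a few items to a sample can thus make the best policy much worse. The example uses a latent parameter and very large blocks. We do not know the exact gap of Poisson designs without a latent parameter.

## 5. Applications

Theorem 1 covers problems with independent items, such as sensor selection. We now turn to the two other applications in Tang and Yuan (2021). Both have correlated states, and both have gap $1/r$ when the sample is independent of the states.

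**Application 1: Pool-based Active Learning.** Items are data points and states are their labels. The utility is the reduction in version space mass,

$$f(S,\phi)=\Pr\big[\Phi'(v)\ne\phi(v)\text{ for some }v\in S\big],$$

where $\Phi'$ is drawn from the prior. Here the jump at $r=1$ does not occur.

**Proposition 2.** *For pool-based active learning over any independence system, and for any design of rate at least $r$,*

$$\mathrm{OPT}(J,\mathcal D)\ge\max\Big\{\frac{2r}3,\ \frac{3r-1}2\Big\}\,\mathrm{OPT}(J).$$

We do not claim that this bound is tight.

**Application 2: Adaptive Viral Marketing.** Items are the vertices of a directed graph whose arcs are live independently. The utility is the number of vertices reachable from the selected ones along live arcs. Selecting a vertex reveals the status of every arc that leaves a vertex it reaches. Let $\Gamma\in[1,\infty]$ be the adaptivity gap of this problem over independence systems.

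**Theorem 2.** *For every $r\in(0,1)$, the informative sampling gap of adaptive viral marketing over independence systems is exactly $\Gamma/r$.*

We do not determine $\Gamma$. However, de Azevedo and Hennebelle (2026, Theorem 4) prove that the adaptivity gap is at least $(3+\sqrt5)/2>2.618$ already under cardinality constraints. Viral marketing is therefore strictly more sensitive to informative sampling than problems with independent items.

## Appendix

### A.1. Proof of Proposition 1

Choose $Q$ with $1-1/Q\ge r$. Take $n$ items with independent uniform states in $[Q]$, and let $\mathcal I=2^V$. Let $n_c$ be the number of items in state $c$, and put $H=Q\min_cn_c$. Define

$$f(S,\phi)=|S|+\mathbb E\big[H\mid\Phi[S]=\phi[S]\big]-\mathbb E[H].$$

Every unselected item has conditional expected gain $1$ after any observations. The best gain from a set $R$ is thus always $|R|$. Hence $f$ is policywise submodular and $\mathrm{OPT}(J)=n$.

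To check monotonicity, let $v\notin S$ and let $H_{-v}$ be $H$ computed without $v$. Then $H-H_{-v}\in\{0,Q\}$. Given the other states, it equals $Q$ for at most one state of $v$. Therefore

$$\mathbb E\big[H\mid\phi[S\cup\{v\}]\big]\ge\mathbb E\big[H_{-v}\mid\phi[S]\big]\ge\mathbb E\big[H\mid\phi[S]\big]-1,$$

which gives $f(S\cup\{v\},\phi)\ge f(S,\phi)$.

The design draws $c\in[Q]$ uniformly and removes all items in state $c$. It is exact with rate $1-1/Q$. If no item of $S$ has state $c$, then $\mathbb E[H\mid\phi[S]]\le Q\,\mathbb E[n_c\mid\phi[S]]=n-|S|$. Every subset of the sample therefore has utility at most

$$n-\mathbb E[H]\le Q\,\mathbb E\max_c|n_c-n/Q|\le Q\Big(\sum_c\mathrm{Var}(n_c)\Big)^{1/2}\le Q\sqrt n.$$

Thin the design to rate $r$ and let $n\to\infty$. $\square$

### A.2. Proof of Lemma 1

Write $S=\{v_1,\dots,v_l\}$. Submodularity gives

$$h(S\cap T)\ge\sum_i\mathbf 1[v_i\in T]\,h(\{v_i\}\mid\{v_1,\dots,v_{i-1}\}).$$

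The marginal values are nonnegative and sum to $h(S)$, so taking expectations proves the first claim. For the second, take $S$ attaining $\mathrm{NA}(J)$, select $S\cap T$, and condition on the realization. $\square$

### A.3. Proof of Lemma 2

Run an optimal policy on an independent copy $\Phi'$ of $\Phi$. Let $v_1,v_2,\dots$ be its selections and let $S$ be their set. Put $A_t=\Phi'[\{v_t\}]$ and $B_t=\Phi[\{v_t\}\cap T_0]$, both empty after the policy stops. Put $C_t=\bigcup_{s<t}(A_s\cup B_s)$.

The two states and the inclusion indicators of $v_1,\dots,v_{t-1}$ determine $v_t$ and $C_t$. The corresponding three variables of $v_t$ are fresh. Hence $\mathbb E[\bar g(B_t\mid C_t)]=r\,\mathbb E[\bar g(A_t\mid C_t)]$. By monotonicity and submodularity,

$$\mathrm{OPT}(J)\le\sum_t\mathbb E\big[\bar g(A_t\mid C_t)+\bar g(B_t\mid C_t)\big]=\Big(1+\frac1r\Big)\sum_t\mathbb E[\bar g(B_t\mid C_t)]\le\Big(1+\frac1r\Big)\mathbb E[\bar g(\Phi[S\cap T_0])].$$

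Since $S$ is independent of $(\Phi,T_0)$, some fixed value of $S$ satisfies the claim. $\square$

### A.4. Proof of Lemma 3

This is the bound of Asadpour and Nazerzadeh (2016), and we include a proof for functions on pairs. We use two results of Calinescu et al. (2007) for nonnegative monotone submodular functions.

1. Replacing a random set by one with the same marginals and independent elements preserves at least a $1-1/e$ fraction of its expected value.
2. If elements are drawn independently with marginals in a matroid polytope, some independent set of the matroid has at least the resulting expected value.

Let $x_v$ be the probability that an optimal policy selects $v$. Then $x$ lies in the matroid polytope. The policy collects the pair $(v,o)$ with probability $y_{v,o}=x_v\Pr[\Phi(v)=o]$. By the first result, drawing pairs independently with these probabilities has expected $\bar g$-value at least $(1-1/e)\mathrm{OPT}(J)$.

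Given the set $C$ of pairs drawn for the other items, the pairs of $v$ add at most $\sum_oy_{v,o}\,\bar g(\{(v,o)\}\mid C)$ in expectation. This is exactly what is added by taking the single pair $(v,\Phi(v))$ with probability $x_v$. Make this replacement for each item in turn, and apply the second result to $S\mapsto\mathbb E[\bar g(\Phi[S])]$. $\square$

### A.5. Proof of Proposition 2

Consider the decision tree of an optimal policy. Then $\mathrm{OPT}(J)$ is the probability that two independent realizations reach different leaves.

Draw three independent realizations. With probability at least $\mathrm{OPT}(J)$, they do not all reach the same leaf. The first node at which they disagree lies on all three paths and separates at least two of the three pairs. By symmetry, the items on the path of the third realization separate the first two with probability at least $\frac23\mathrm{OPT}(J)$. Thus $\mathrm{NA}(J)\ge\frac23\mathrm{OPT}(J)$. Each $f(\cdot,\phi)$ is a coverage function, so Lemma 1 gives the first bound.

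For the second bound, let $m_x$ be the probability of reaching node $x$. Let $s_x$ be the probability that two independent realizations reach $x$ and separate there, so that $\sum_xs_x=\mathrm{OPT}(J)$. At each internal node, designate a child of largest mass as the *default*.

Our policy walks down the tree. If the current item is sampled, it selects the item and follows the answer, stopping if there is no such branch. Otherwise it moves to the default child.

Let $\ell(x)$ count the non-default edges above $x$. Suppose that the true realization $\phi$ and another realization $\phi'$ separate at $x$. The policy eliminates $\phi'$ provided that the item at $x$ and the items at the tails of these $\ell(x)$ edges are all sampled. Given $\phi$, this has probability at least $r-(1-r)\ell(x)$. The expected utility is therefore at least

$$r\,\mathrm{OPT}(J)-(1-r)\sum_xs_x\ell(x).$$

The values $s_x$ in the subtree rooted at $c$ sum to at most $m_c^2$. Hence $\sum_xs_x\ell(x)$ is at most the sum of $m_c^2$ over all non-default children $c$. If $x$ has default child $b$, its other children satisfy

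$$\sum_{c\ne b}m_c^2\le m_b\sum_{c\ne b}m_c\le s_x/2.$$

Thus $\sum_xs_x\ell(x)\le\mathrm{OPT}(J)/2$, and the second bound follows. $\square$

### A.6. Proof of Theorem 2

The utility is a coverage function under every realization, so Lemma 1 gives the upper bound. For the lower bound, take an instance $J$ with $n$ vertices, and divide its utility by $n$ so that $0\le f\le1$. Fix $q,\eta>0$ with $1-3q\ge r$. Choose $M$, and then $b$, so large that

$$\frac n{qM\eta^2}\le q,\qquad\frac{n+1}{q\sqrt M}\le\eta,\qquad nM(1-q)^b\le\eta.$$

**The instance $J'$.** Take $M$ disjoint copies of the graph, with independent realizations $\Phi_1,\dots,\Phi_M$. A *schedule* is a sequence $h=(a^1,\dots,a^t)$ with $1\le t\le n$ and $a^s\in(V\cup\{\bot\})^M$, such that

$$S_i(h):=\{a_i^1,\dots,a_i^t\}\setminus\{\bot\}\in\mathcal I\quad\text{for all }i.$$

For each schedule $h$ and each $i$ with $a_i^t\ne\bot$, add $b$ new vertices, called *agents* of $h$. Each has a single arc, live with probability $q$, to the vertex $a_i^t$ of copy $i$. The feasible sets are the sets of agents whose schedules form a chain under the prefix relation.

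We count only the vertices in the copies and divide by $nM$. This loses no generality. Attaching many private leaves to every vertex of every copy, by arcs that are always live, reveals nothing new and makes the agents' own contribution negligible.

On the full set, run $M$ copies of an optimal policy for $J$ in lockstep, using $\bot$ for copies that have stopped. In each round select all agents of the current schedule. The simulation fails only if one of at most $nM$ groups of $b$ agents has no live arc. Hence $\mathrm{OPT}(J')\ge\mathrm{OPT}(J)-\eta$.

**The design.** Let the *holdout* $Z\subseteq[M]$ contain each index independently with probability $q$. Define

$$F(h)=\frac1M\sum_{i=1}^Mf(S_i(h),\Phi_i),\qquad\hat F(h)=\frac1{qM}\sum_{i\in Z}f(S_i(h),\Phi_i).$$

Call $h$ *flagged* if some prefix $h'$ of $h$, possibly $h$ itself, has $F(h')>\hat F(h')+\eta$. Remove all agents that point into a copy in $Z$. Among the remaining agents, remove those of a flagged schedule exactly when their arc is live, and remove those of an unflagged schedule independently with probability $q$. Keep all other vertices.

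Given the realization, $\hat F(h)$ has mean $F(h)$ and variance at most $1/(qM)$. By Chebyshev's inequality, a fixed schedule is flagged with probability at most $n/(qM\eta^2)\le q$. The design therefore has rate at least $1-3q$.

**The optimum on the sample.** Condition on $Z,\Phi_1,\dots,\Phi_M$. The agents outside the holdout are then removed independently with probability $q$, whether or not their schedules are flagged. The arc of a sampled agent is blocked if its schedule is flagged, and otherwise is given by an independent bit of bias $q$. We can therefore draw $Z$, $T$ and one such bit for every sampled agent independently of $\Phi_1,\dots,\Phi_M$. Let $\mathcal G$ consist of these variables together with $(\Phi_i)_{i\notin Z}$. Given $\mathcal G$, the holdout realizations still have their independent prior laws.

Fix a deterministic policy. For $\ell=0,\dots,n$, simulate it as though exactly the schedules longer than $\ell$ were flagged. No sampled agent reaches a holdout copy, so this simulation is determined by $\mathcal G$. Let $h_\ell$ be the longest schedule of length at most $\ell$ from which it selects an agent. If there is none, interpret $F(h_\ell)$ and $\hat F(h_\ell)$ as $0$.

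The schedules used in the real run form a chain, and extensions of flagged schedules are flagged. The real run therefore coincides with simulation $\ell$, where $\ell$ is the length of the longest unflagged schedule it uses, or $0$ if there is none. Agents of longer schedules contribute nothing, so its utility is at most $F(h_\ell)\le\hat F(h_\ell)+\eta$.

For each fixed $\ell$, given $\mathcal G$, the variable $\hat F(h_\ell)$ has mean at most $\frac{|Z|}{qM}\mathrm{NA}(J)$ and variance at most $1/(q^2M)$. Bounding the largest deviation from the mean by the sum of all $n+1$ absolute deviations gives

$$\mathrm{OPT}(J',\mathcal D)\le\mathrm{NA}(J)+\frac{n+1}{q\sqrt M}+\eta\le\mathrm{NA}(J)+2\eta.$$

Finally, thin the design by $r/(1-3q)$. The informative sampling gap is at least

$$\frac{1-3q}r\cdot\frac{\mathrm{OPT}(J)-\eta}{\mathrm{NA}(J)+2\eta}.$$

Let $q,\eta\to0$ and take the supremum over $J$. $\square$
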